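# The cost of decentralized play under forward utilities with non-zero volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

Broux-Quemerais, Matoussi and Zhou constructed a mean-field equilibrium for investment and consumption under volatile forward utilities of CRRA type. We ask whether it is an approximate Nash equilibrium of the finite game for all horizons at once. Coefficients are constant, types lie in a compact set, and the mean-reversion weight $\lambda>1$ is common. One agent faces $n$ competitors who play their mean-field strategies, and she does not observe their idiosyncratic noises.

If she knows their types, her least regret is $O(1/n)$ when an explicit index stays away from zero. When the index is of order $1/n$ and the volatilities are non-degenerate, her least regret is $n^{\vartheta}$ up to logarithmic factors. The exponent $\vartheta$ is explicit and can be positive. In a game with identical agents and risk aversion $\alpha>3$, every decentralized strategy has regret at least $n^{(\alpha-3)/2-o(1)}$. If the types are random, non-degenerate and unknown to her, the optimal orders for $\alpha<1$ are $1/n$, $n^{-1/4}$ and $1$, according to the sign of the limiting index.

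## Introduction

We study how well the mean-field equilibrium of Broux-Quemerais, Matoussi and Zhou [3] can serve a finite population. Their model combines the relative performance games of [13], [12] with the forward criteria of [15]. It extends the locally riskless model of [6] to utilities with non-zero volatility, so that equilibrium consumption becomes a logistic diffusion. In [3], the link between the finite game and the mean-field game is a heuristic law of large numbers. Since a forward criterion has no terminal date, a justification of this link should hold uniformly in the horizon.

That mean-field strategies form approximate Nash equilibria is a classical theme, see [8], [4]. For relative performance games on a fixed horizon, such results are proved in [1] and [11]. Positive results on infinite horizons exist for finite-state ergodic games [5] and for displacement monotone games [9]. The closest negative results that we know are those of Yardim, Goldman and He [17]. They design finite-state games with unstable population dynamics, in which the mean-field policy performs badly over long horizons. Their lower bounds concern that particular policy. Ours concern every strategy based on the same information, in the existing model of [3], and the main one is matched by a construction.

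Our objective is to compute the *regret* of one agent against $n$ competitors who play their mean-field strategies. This is her normalized gain from a best unilateral deviation, maximized over all horizons. A strategy is *decentralized* if it uses only her own noise and the common noise. Throughout, coefficients are constant, types lie in a compact set, and $\lambda>1$ is common. The answer is governed by an explicit index $\beta_n$, defined in (1.5).

Suppose first that the agent knows her competitors' types. If $\beta_n$ stays away from zero, she can achieve regret $O(1/n)$. Our main result, Theorem 2.2, treats $|\beta_n|$ of order $1/n$ with non-degenerate volatilities. Let $\alpha$ be her risk aversion, and let $r$ be the correlation between her stock and the observed part of the noise in her optimal consumption. Put $s=(\alpha-1)(1-r^2+r^2/\alpha)$. Up to powers of $\log n$, the least regret of a decentralized strategy is
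$$
n^{-1/2}\quad(s\le1),\qquad n^{s/2-1}\quad(1\le s\le2),\qquad n^{(\alpha-1)(1/2-1/s)}\quad(s\ge2).
$$
For $s>2$, the least regret therefore diverges as the population grows. We give such an example with identical agents. We also show that large samples contain critical agents whenever the type density is bounded below near a non-degenerate critical type. With zero utility volatility the least regret is zero, so this obstruction is created by the feature that [3] introduces.

Suppose next that the competitors' types are sampled from a non-degenerate law and are unknown to the agent. Theorem 3.1 shows that the regret of her mean-field strategy tends to zero in probability exactly when $\beta_\infty>0$, or when $\beta_\infty=0$ and $\alpha<1$. Here $\beta_\infty$ is the limit of $\beta_n$. The respective rates are $1/n$ and $n^{-1/4}$, and no strategy with the same information improves them.

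The proofs write expected utility as a Hellinger integral for a killed Brownian motion. The underlying tools are known. The change of measure and the Hölder duality are standard for power utility, see [7]. Hellinger processes are treated in [10], and exponential functionals of Brownian motion in [2], [14]. The factor $1-r^2+r^2/\alpha$ is the reciprocal of the distortion power of [18], [16].

Section 1 sets up the model and the Hellinger representation. Section 2 treats known types and Section 3 unknown types. Section 4 gives the examples.

**Notations:**
The letters $K$ and $\eta$ denote positive constants that may change from line to line. They depend only on the type space, on $\lambda$, and on the bounds assumed in the statement at hand. We put $a=\log^2n$ and take $n$ large. A quantity, or the probability of an event, is *negligible* if it is $O(n^{-j})$ for every $j$. The stochastic exponential is written $\mathcal E$. To a consumption rate $c$ we associate
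$$
C_t=\int_0^tc_u\,du,\qquad m_t=c_te^{-C_t},\qquad\text{so that}\quad e^{-C_t}=1-\int_0^tm_u\,du .
$$

## 1. Forward relative performance against mean-field competitors

### 1.1 Asset specialization and preferences

We work on the canonical space of independent Brownian motions $B,W^0,\dots,W^n$. Agent $0$ competes with agents $1,\dots,n$, and we omit her index. A type is a vector of constants
$$
\zeta=(\delta^Z,\delta^\phi,\overline{b^\phi},z_0,\phi_0,x_0,\alpha,\theta,\mu,\nu,\sigma),\qquad \delta^Z,\delta^\phi\in\mathbb R^2 .
$$
The two coordinates of a volatility vector carry the superscripts $W$ and $B$. Set
$$
\Sigma=(\nu,\sigma),\qquad \overline W=(W^0,B),\qquad \rho=\theta(1-\alpha)/\alpha>-1 .
$$

**Assumption 1.1.** Types belong to a compact set $\mathcal Z$ on which $z_0,\phi_0,x_0,\alpha,|\Sigma|$ are positive, $\alpha\ne1$ and $\theta\in[0,1]$. The weight $\lambda=1+k$ is common to all agents, and $k>0$.

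**Agent's wealth -** A strategy $(\pi,c)$ is admissible if it is progressive, $c>0$, and $\mathbb E\int_0^T(\pi_t^2+c_t)dt<\infty$ for all $T$. It is *decentralized* if it is also adapted to the filtration $(\mathcal G_t)$ of $\overline W$. Wealth solves
$$
dX_t=X_t\big(\pi_t(\mu\,dt+\Sigma\cdot d\overline W_t)-c_t\,dt\big),\qquad X_0=x_0 .
$$

**Agent's criterion -** Let $\tilde X,\tilde c$ be the geometric means of the competitors' wealths and consumption rates. Let $\bar c$ be the arithmetic mean of these rates. With $\widehat X=X/\tilde X^\theta$, $\widehat c=c/\tilde c^{\,\theta}$ and $u^{(\alpha)}(x)=x^{1-\alpha}/(1-\alpha)$, the criterion is
$$
Q_T=Z_T\,u^{(\alpha)}(\widehat X_T)+\int_0^T\phi_t\,u^{(\alpha)}(\widehat c_t\widehat X_t)\,dt .
$$
The factors start from $z_0,\phi_0$ and follow the rule of [3, Theorem 3.2], with the actual population averages:
$$
\begin{aligned}
dZ_t/Z_t&=\big(\overline{b^Z}-\alpha(\rho\bar c_t+c_t^*)\big)dt+\delta^Z\cdot d\overline W_t,\\
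d\phi_t/\phi_t&=\big(\overline{b^\phi}-\lambda\alpha(\rho\bar c_t+c_t^*)\big)dt+\delta^\phi\cdot d\overline W_t,\qquad c^*=\tilde c^{\,-\rho}(\phi/Z)^{1/\alpha}.
\end{aligned}\tag{1.1}
$$
The constant $\overline{b^Z}$ is fixed by time consistency in Proposition 1.1. The factors depend on the competitors' strategies, but not on the strategy that agent $0$ actually uses.

### 1.2 Mean-field strategies and the best response

For a continuous path $g$, the equation $\log c+kC=g$ has the unique solution
$$
\mathsf c[g]_t=\frac{e^{g_t}}{1+k\int_0^te^{g_u}du},\qquad\text{with}\quad e^{kC_t}=1+k\int_0^te^{g_u}du .\tag{1.2}
$$
For a type $\zeta$ and a vector of aggregates $y\in\mathbb R^5$, define
$$
\begin{aligned}
\pi&=\frac{\mu+\Sigma\cdot\delta^Z-\alpha\rho\sigma y_1}{\alpha|\Sigma|^2},\qquad
h=\frac1\alpha\log\frac{\phi_0}{z_0}-\rho y_3,\qquad
\delta=\frac{\delta^\phi-\delta^Z}{\alpha}-\rho(0,y_4),\\
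b^0&=\alpha\rho(y_2+\delta^{Z,B}y_1)-\tfrac12(\alpha\rho y_1)^2-\tfrac12\alpha(1-\alpha)|\Sigma|^2\pi^2,\\
b&=\tfrac1\alpha\big(\overline{b^\phi}-b^0-\tfrac12|\delta^\phi|^2+\tfrac12|\delta^Z|^2\big)-\rho y_5,\\
v&=\delta^Z+(1-\alpha)\pi\Sigma-\alpha\rho(0,y_1),\qquad \beta=b+\delta\cdot v,\\
\Phi&=\big(\sigma\pi,\ \mu\pi-\tfrac12|\Sigma|^2\pi^2,\ h,\ \delta^B,\ b\big).
\end{aligned}\tag{1.3}
$$

Fix a law $\mathcal L$ on $\mathcal Z$. The equation $y=\int\Phi(\zeta,y)\mathcal L(d\zeta)$ can be solved one coordinate at a time. Since $\rho>-1$, it has a unique solution $y^\infty$. In the equilibrium of [3, Theorem 3.2], agent $j$ uses the constant portfolio $\pi^j$ and the consumption
$$
c^j=\mathsf c[g^j],\qquad g^j_t=h^j+b^jt+\delta^j\cdot(W^j_t,B_t),
$$
with coefficients evaluated at $(\zeta_j,y^\infty)$. **The competitors always use these strategies.** We write $\pi^\infty,c^\infty,g^\infty,\delta^\infty,v^\infty,\beta_\infty$ for the mean-field quantities of agent $0$.

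Put $y^n=\frac1n\sum_{j=1}^n\Phi(\zeta_j,y^\infty)$. Let $\pi^*,h^*,\delta^*,b^*,v^*$ be the values of (1.3) at $(\zeta_0,y^n)$, and set
$$
g^*_t=h^*+\Big(b^*+\frac{\alpha\rho^2}{2n^2}\sum_j(\nu_j\pi^j)^2\Big)t+\delta^*\cdot\overline W_t-\frac\rho n\sum_j\delta^{j,W}W^j_t .
$$
Let $\mathbb P^*$ be the measure under which $\overline W$ has drift $v^*$ and each $W^j$, $j\ge1$, has drift $-\alpha\rho\nu_j\pi^j/n$. Under $\mathbb P^*$,
$$
g^*_t=g^{\rm obs}_t+\epsilon w'_t,\qquad g^{\rm obs}_t=h^*+\beta_nt+|\delta^*|w_t .\tag{1.4}
$$
Here $w$ is a $(\mathcal G_t)$-Brownian motion, $w'$ is a Brownian motion independent of $\mathcal G_\infty$, and
$$
\beta_n=\beta(\zeta_0,y^n)+\frac{\alpha\rho^2}{n^2}\sum_j\Big(\tfrac12(\nu_j\pi^j)^2+\nu_j\pi^j\delta^{j,W}\Big),\qquad
\epsilon^2=\frac{\rho^2}{n^2}\sum_j(\delta^{j,W})^2\le\frac Kn .\tag{1.5}
$$
The traded noise $W^\parallel_t=\Sigma\cdot(\overline W_t-v^*t)/|\Sigma|$ is a $\mathbb P^*$-Brownian motion. We also need the function
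$$
f(x)=x-1-\frac{x^{1-\alpha}-1}{1-\alpha},\qquad
\eta(\sqrt x-1)^2\le f(x)\le K(\log x)^2e^{K|\log x|}.\tag{1.6}
$$

**Proposition 1.1.** *Take $\overline{b^Z}=b^0(\zeta_0,y^n)-\frac{(\alpha\rho)^2}{2n^2}\sum_j(\nu_j\pi^j)^2$. Then (1.1) has a unique positive solution, and $c^*=\mathsf c[g^*]$. The criterion $Q$ is a local supermartingale for every admissible strategy, and a martingale for $(\pi^*,c^*)$.*

*Proof.* We have $\log\tilde c=\frac1n\sum_j(g^j-kC^j)$. Hence the terms in $\bar c$ cancel in $\log c^*$, and (1.1) gives $\log c^*+kC^*=g^*$. This determines $c^*$, and then $Z$ and $\phi$. By Itô's formula, the drift of $Q$ is
$$
-Z_t\widehat X_t^{1-\alpha}\Big(\tfrac\alpha2|\Sigma|^2(\pi_t-\pi^*)^2+c_t^*f(c_t/c_t^*)\Big)\le0 .
$$
Along $(\pi^*,c^*)$, the same computation gives
$$
Z_t\,u^{(\alpha)}(\widehat X^*_t)=Q_0\,e^{-C^*_t}\,\frac{d\mathbb P^*}{d\mathbb P}\Big|_{\mathcal F_t},\qquad
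\phi_t\,u^{(\alpha)}(\widehat c^{\,*}_t\widehat X^*_t)=c^*_tZ_t\,u^{(\alpha)}(\widehat X^*_t).\tag{1.7}
$$
The martingale property follows. ∎

**Definition 1.1.** The *regret* of an admissible strategy is $R=\sup_{T>0}R_T$, where
$$
R_T=\frac{Q_0-\mathbb E[Q_T]}{(1-\alpha)Q_0}.
$$

The numerator is the gain from a best unilateral deviation at horizon $T$. The denominator equals $z_0\widehat X_0^{1-\alpha}$, which is bounded above and away from zero. Types are held fixed in all expectations $\mathbb E$ and $\mathbb E^*$.

### 1.3 Regret as a Hellinger integral

Let $\Xi$ be an independent standard exponential variable, and put $\tau=\inf\{t:C^*_t\ge\Xi\}$. Given the Brownian motions, $\tau$ has density $m^*$ on $[0,\infty)$.

Since $\Sigma\cdot v^*=|\Sigma|^2\pi^*-\mu$, every strategy satisfies
$$
X/X^*=Le^{C^*-C},\qquad L=\mathcal E\Big(|\Sigma|\int(\pi-\pi^*)\,dW^\parallel\Big).
$$
Define
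$$
\Lambda_T=L_\tau\frac{m_\tau}{m^*_\tau}\mathbf 1_{\{\tau\le T\}}+L_Te^{C^*_T-C_T}\mathbf 1_{\{\tau>T\}} .
$$
For every non-negative progressive process $H$,
$$
\mathbb E^*[H_{\tau\wedge T}\Lambda_T]=\mathbb E^*\Big[\int_0^TH_tL_tm_t\,dt+H_TL_Te^{-C_T}\Big].\tag{1.8}
$$

The process $\Lambda_T$ is the product of $L_{T\wedge\tau}$ and the stochastic exponential that changes the intensity of $\tau$ from $c^*$ to $c$. It is therefore a non-negative supermartingale in the filtration progressively enlarged by $\tau$. We denote its limit by $\Lambda$. From (1.7),
$$
R_T=\frac{1-\mathbb E^*[\Lambda_T^{1-\alpha}]}{1-\alpha}=\mathbb E^*[f(\Lambda_T)]+1-\mathbb E^*[\Lambda_T].\tag{1.9}
$$
Thus $R_T$ is non-decreasing. Formula (1.9) also holds for $R$ and $\Lambda$. This follows from uniform integrability if $\alpha<1$, and from Jensen's inequality and Fatou's lemma if $\alpha>1$.

We record two elementary estimates. If $\alpha<1$, then $x^{1-\alpha}\le K(1+f(x))$. Since $\Lambda=\Lambda_T$ on $\{\tau\le T\}$, this gives
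$$
R\le K\big(R_T+\mathbb P^*(\tau>T)\big)\qquad(\alpha<1).\tag{1.10}
$$
If $\pi$ is constant and $c=\mathsf c[g]$, then $\mathbb E^*\Lambda_T=1$, and (1.2) gives
$$
R_T=\mathbb E^*f(\Lambda_T),\qquad|\log\Lambda_T|\le K\sup_{t\le\tau\wedge T}\big(|g_t-g^*_t|+|\log L_t|\big).\tag{1.11}
$$

**Lemma 1.2.** *For every admissible strategy and every random variable $\varphi$ with $|\varphi|\le1$,*
$$
\big|\mathbb E^*[\varphi(1-\Lambda)]\big|\le K\Big(R+\sqrt{R\,\mathbb E^*|\varphi|}\Big),\qquad
\mathbb E^*\Big[1\wedge\int_0^\tau(\pi_t-\pi^*)^2dt\Big]\le KR .
$$

*Proof.* By (1.6) and (1.9), $\mathbb E^*(1-\sqrt{\Lambda_T})^2+1-\mathbb E^*\Lambda_T\le KR$ for $T\le\infty$. The first bound follows from $|1-\Lambda|\le2|1-\sqrt\Lambda|+(1-\sqrt\Lambda)^2$ and the Cauchy–Schwarz inequality.

For the second, put $I=\frac18|\Sigma|^2\int_0^{\tau\wedge T}(\pi_t-\pi^*)^2dt$. Then $\sqrt{\Lambda_T}\,e^I$ is the geometric mean of the variables $\Lambda_T$ of the strategies $(\frac{\pi+\pi^*}2,c)$ and $(\frac{\pi+\pi^*}2,c^*)$. Its expectation is at most one, so
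$$
\mathbb E^*[\sqrt{\Lambda_T}\,I]\le1-\mathbb E^*\sqrt{\Lambda_T}\le KR .
$$
Also $\mathbb P^*(\Lambda_T<1/4)\le KR$. Hence $\mathbb E^*[1\wedge I]\le KR$, and we let $T\to\infty$. ∎

### 1.4 Estimates on the killing time

Write $g^*_t=h+\beta t+\varsigma w^*_t$, where $w^*$ is a $\mathbb P^*$-Brownian motion. After a stopping time $S<\tau$, the pair $(c^*,\tau)$ restarts with the path $g^*_{S+\cdot}-kC^*_S$, whose initial value is $\log c^*_S$.

We use the following consequence of the Cameron–Martin formula and Hölder's inequality. Shift a Brownian motion by a deterministic function whose derivative has squared $L^2$ norm $I$. An event of probability $p$ then has probability at most
$$
p^{1-1/q}e^{qI/2}\qquad\text{for every } q>1.\tag{1.12}
$$

**Lemma 1.3.** *Let $\beta$ and $\varsigma$ be bounded, and let $h$ be bounded except in (iv). In (iii)–(v), let $\varsigma$ be bounded away from zero and let $\ell$ be large.*

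*(i) $\sup_t\mathbb E^*e^{\eta c^*_t}\le K$ and $\mathbb P^*(\sup_{t\le T}c^*_t>x)\le K(1+T)e^{-\eta x}$.*

*(ii) For $j\ge1$, $\mathbb E^*[(m^*_t)^j]\le K_je^{-\eta\beta^2t}$. Also $\mathbb P^*(\tau=\infty)>0$ if and only if $\beta<0$.*

*(iii) If $\beta^2\ell\log\ell\le1$, then $\mathbb P^*(\tau>t)\le Kt^{-1/2}$ for $t\le\ell$.*

*(iv) If $\beta^2\ell\le1$ and $-3\sqrt\ell\le h\le-\sqrt\ell$, then $\mathbb P^*(\ell\le\tau\le3\ell,\ |g^*_\tau|\le1)\ge\eta$.*

*(v) There is $K_0\ge1$ such that, if $\beta^2\ell\le1$,*
$$
\mathbb P^*\big(\log c^*_\ell\le-\sqrt\ell,\ \ 2\ell\le\tau\le4\ell,\ \ |g^*_\tau|\le K_0\big)\ge\eta\,\ell^{-1/2}.
$$

*Proof.* (i) We have $dc^*=c^*(\beta+\varsigma^2/2-kc^*)dt+\varsigma c^*dw^*$. For small $\eta$, the generator maps $V(c)=e^{\eta c}$ to a function at most $K-V$. Both bounds follow by stopping.

(ii) We have $m^*\le e^{g^*}$ and $m^*=(c^*)^{1+1/k}e^{-g^*/k}$. Hence $m^*\le(1+c^*)^{1+1/k}e^{-\eta|g^*|}$. For a small constant $x>0$,
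$$
\mathbb E^*e^{-\eta|g^*_t|}\le\mathbb E^*e^{-x\beta g^*_t}\le Ke^{-x\beta^2t/2}.
$$
Now use (i) and Cauchy–Schwarz. Finally, $\int_0^\infty e^{g^*}$ is almost surely finite if $\beta<0$, and almost surely infinite otherwise.

(iii) Bougerol's identity [2], [14] states that $\sinh w^*_t$ has the law of $(\int_0^te^{2w^*})^{1/2}$ times an independent standard normal variable. For $\beta=0$, scaling therefore gives
$$
\mathbb P^*\Big(\int_0^te^{g^*}\le x\Big)\le Kt^{-1/2}\log(2+x).
$$
Take $x=(e^{k\Xi}-1)/k$ and integrate over $\Xi$. For general $\beta$, apply (1.12) with $q=\log\ell$.

(iv) By scaling, the first zero $S$ of $g^*$ lies in $[\ell,2\ell]$ with probability at least $\eta$. Itô's formula gives $(\beta+\varsigma^2/2)\,\mathbb E^*\int_0^Se^{g^*}\le1$. So we may also require $\int_0^Se^{g^*}\le K$, and then $|g^*|\le1$ on $[S,S+1]$, while keeping the probability bounded below. On this event $C^*_S\le K$ and $C^*_{S+1}-C^*_S\ge\eta$. Hence $\tau\in[S,S+1]$ with conditional probability bounded below.

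(v) Consider the event
$$
E=\Big\{\int_0^\ell e^{g^*}\le K,\ \ -2\sqrt\ell\le g^*_\ell\le-\sqrt\ell\Big\}.
$$
First let $\beta=0$, and put $Y=(h+1-g^*)/\varsigma$. On paths that stay positive up to time $\ell$, the law of $Y$ has density $Y_0/Y_\ell$ with respect to the three-dimensional Bessel law. Under the latter, $\int_0^\infty e^{-\varsigma Y}$ has bounded mean, and $Y_\ell/\sqrt\ell$ has a limit law with positive density on $(0,\infty)$. Hence $\mathbb P^*(E)\ge\eta\ell^{-1/2}$ for large $K$.

This bound persists when $\beta^2\ell\le1$, because the Girsanov density is bounded below on $E$. On $E$ we have $C^*_\ell\le K$ and $-3\sqrt\ell\le\log c^*_\ell\le-\sqrt\ell$. Restart at time $\ell$ and apply (iv). ∎

## 2. The decentralized problem with known types

In this section the types are fixed, and a decentralized strategy may depend on all of them. Let $R^{\rm dec}$ be the infimum of $R$ over decentralized strategies.

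### 2.1 The non-critical regime

**Proposition 2.1.** *Suppose that $|\beta_n|$ is bounded away from zero. Let $\pi$ be constant, and let $\Delta=g-g^*$ have constant drift and volatility under $\mathbb P^*$. Suppose that these coefficients, $\Delta_0$ and $\pi-\pi^*$ are at most $d$ in norm, where $d$ is small. If $\beta_n>0$ or $\pi=\pi^*$, then $(\pi,\mathsf c[g])$ has regret at most $Kd^2$. In particular, $R^{\rm dec}\le K/n$.*

*Proof.* By (1.6) and (1.11), on $\{j\le\tau<j+1\}$ the variable $f(\Lambda_T)$ is bounded by a variable of $L^2$ norm at most $Kd^2(1+j)^2e^{Kdj}$. By Lemma 1.3(ii), this event has probability at most $Ke^{-\eta j}$. Cauchy–Schwarz and summation over $j$ give $\mathbb E^*[f(\Lambda_T);\tau<\infty]\le Kd^2$.

The event $\{\tau=\infty\}$ matters only if $\beta_n<0$, and then $L=1$. On this event,
$$
\Lambda_T^{-k}=\frac{1+k\int_0^Te^{\Delta}e^{g^*}}{1+k\int_0^Te^{g^*}}
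$$
is an average of $1$ and of the values $e^{\Delta_t}$. The weight of $[j,j+1]$ is at most $1\wedge k\int_j^{j+1}e^{g^*}$, whose $L^2$ norm is at most $Ke^{-\eta j}$. For large $q$, $f(x^{-1/k})$ is bounded by the convex function $K(x^q+x^{-q}-2)$. Jensen's inequality and the same summation give the bound $Kd^2$, uniformly in $T$.

For the last assertion, take $\pi=\pi^*$ and $g=g^{\rm obs}$. ∎

### 2.2 The critical regime

**Assumption 2.1.** The quantities $n\epsilon^2$ and $|\delta^*|$ are bounded away from zero, and $\frac1{an}\le|\beta_n|\le\frac an$.

Define
$$
r=\frac{\delta^*\cdot\Sigma}{|\delta^*||\Sigma|},\qquad\gamma=\frac1{1-r^2+r^2/\alpha},\qquad s=\frac{\alpha-1}\gamma,\qquad
\vartheta=\begin{cases}-1/2,&s\le1,\\ s/2-1,&1\le s\le2,\\ \gamma(s/2-1),&s\ge2.\end{cases}\tag{2.1}
$$

**Theorem 2.2.** *Under Assumptions 1.1 and 2.1, for all large $n$,*
$$
(\log n)^{-K}\,n^{\vartheta}\le R^{\rm dec}\le(\log n)^K\,n^{\vartheta}.
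$$

Here is the heuristic picture. Under $\mathbb P^*$, the best response spends its budget when $g^*$ approaches zero. This happens at a time of order $n^2$ with probability about $1/n$. By then the hidden term $\epsilon w'$ is of order $\sqrt n$, so a decentralized agent must spread her budget over about $\sqrt n$ possible levels. After hedging, this costs a factor $n^{s/2}$.

*Proof.* The first two steps give the lower bound. The remaining steps construct a strategy.

**Lower bound for all parameters -** Fix a decentralized strategy. Let $\ell=A/\epsilon^2$, where $A$ is a large constant. By (1.4), for $t\ge2\ell$,
$$
\mathbb P^*(|g^*_t|\le K_0\mid\mathcal G_\infty)\le K_0/\sqrt A .
$$
Put
$$
\varphi=\mathbf 1_{\{2\ell\le\tau\le4\ell\}}\big(\mathbf 1_{\{|g^*_\tau|\le K_0\}}-K_0/\sqrt A\big).
$$
Since $L$ and $m$ are $\mathcal G_\infty$-measurable, (1.8) gives $\mathbb E^*[\varphi\Lambda]\le0$. For $A$ large, Lemma 1.3(iii) and (v) give $\mathbb E^*\varphi\ge\eta\ell^{-1/2}$ and $\mathbb E^*|\varphi|\le K\ell^{-1/2}$. Lemma 1.2 yields $R\ge\eta n^{-1/2}$.

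**Lower bound for $s\ge1$ -** Here $\alpha>1$. Put $p=1-1/\alpha$. If $\xi\ge0$ and $\mathbb E^*[\xi\Lambda]\le1$, Hölder's inequality gives
$$
1+(\alpha-1)R=\mathbb E^*[\Lambda^{1-\alpha}]\ge\big(\mathbb E^*\xi^p\big)^\alpha.\tag{2.2}
$$
We construct one $\xi$ that satisfies this constraint for all decentralized strategies.

Let $D=n/a$ and $N=\epsilon D$. Let $S_1$ be the first time at which $\log c^*=-a-1$, and let $S_2$ be the next exit time of $\log c^*$ from $(-D,-a)$. Let $\mathcal D$ be the event that $S_1<\infty$ and that this exit occurs at $-D$. Lemma 1.3(v) with $\ell=(a+1)^2$ gives
$$
\mathbb P^*(S_1<\tau)\ge\eta/a .
$$
Between $S_1$ and $S_2$, the drift $\beta_n-kc^*$ of $\log c^*$ is at most $2/D$ in absolute value. On $\{S_1<\infty\}$, the conditional probability $\mathbb P^*(\mathcal D\mid\mathcal F_{S_1})$ is therefore a constant at least $\eta/D$, and $S_2-S_1$ has conditional mean at most $KD^2$. In particular, $\mathbb P^*(S_1<\tau\le S_2)\le KD^2e^{-a}$ is negligible.

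Set $\chi_t=1$, except on $\mathcal D\cap\{t>S_2\}$, where
$$
\chi_t=N\,\mathbf 1\big\{D^2\le t-S_2\le3D^2,\ \ |g^*_t-kC^*_{S_2}|\le1\big\}.
$$
Given $\mathcal F_{S_2}\vee\mathcal G_\infty$, the variable $g^*_t$ is Gaussian with variance $\epsilon^2(t-S_2)$ on $\{t>S_2\}$. This variance is at least $N^2$ in the window above. Hence
$$
\mathbb E^*[\chi_t\mid\mathcal F_{S_2}\vee\mathcal G_\infty]\le1 .\tag{2.3}
$$
On the other hand, Lemma 1.3(iv) with $\ell=D^2$ gives a constant $\eta_0>0$ such that, on $\mathcal D$,
$$
\mathbb E^*[\chi_\tau^p\mid\mathcal F_{S_2},\ \tau>S_2]\ge\eta_0N^p.\tag{2.4}
$$

The correlation of $w^*$ with $W^\parallel$ is $r_*=r+O(1/n)$. Define $\gamma_*,s_*$ from $r_*$ as in (2.1), and put
$$
q=\frac{\gamma_*}\alpha=\frac1{1+(\alpha-1)(1-r_*^2)},\qquad G=(\eta_0N^p)^{1/q}=\eta_0^{1/q}N^{s_*}.
$$
On $[S_1,S_2]$, let $F_t=1+(G-1)\mathbb P^*(\mathcal D\mid\mathcal F_t)$ and write $dF=F\psi\,dw^*$. Put $\psi=0$ at other times, and
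$$
M=\mathcal E\Big(\gamma_*\int\psi\,d(w^*-r_*W^\parallel)\Big),\qquad\xi=\lim_{T\to\infty}M_{\tau\wedge T}\,\chi_{\tau\wedge T}.
$$
The process $M$ is orthogonal to $L$ and constant after $S_2$. By (1.8) and (2.3),
$$
\mathbb E^*[M_{\tau\wedge T}\chi_{\tau\wedge T}\Lambda_T]\le\mathbb E^*\Big[\int_0^TM_tL_tm_t\,dt+M_TL_Te^{-C_T}\Big]\le1 .
$$
The last inequality holds because the expression in brackets is a non-negative local martingale in $T$. Fatou's lemma gives $\mathbb E^*[\xi\Lambda]\le1$.

On $[S_1,S_2]$, the relative drift of $M^pF^q$ is
$$
\psi^2\Big[\Big(\tfrac12p(p-1)\gamma_*^2+pq\gamma_*\Big)(1-r_*^2)+\tfrac12q(q-1)\Big]=0 .
$$
This local martingale is bounded in $L^{1/p}$ over stopping times, so it is uniformly integrable. Using (2.4) and then Hölder's inequality, we obtain
$$
\begin{aligned}
\mathbb E^*\xi^p&\ge\mathbb P^*(\tau\le S_1)+\mathbb E^*[M^p_{S_2}F^q_{S_2};\,S_2<\tau]\\
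&\ge1+\mathbb P^*(S_1<\tau)\,(F_{S_1}^q-1)-G^q\,\mathbb P^*(S_1<\tau\le S_2)^{1-p}.
\end{aligned}
$$
The last term is negligible, and $F_{S_1}-1\ge\eta N^{s_*}/D\ge a^{-K}n^{s/2-1}$. Consequently,
$$
\mathbb E^*\xi^p\ge1+a^{-K}\min\big(n^{s/2-1},\,n^{q(s/2-1)}\big).
$$
Since $\alpha q=\gamma+O(1/n)$, inequality (2.2) gives $R\ge a^{-K}n^\vartheta$.

**Upper bound at early times -** Write $g=g^{\rm obs}$ and $t_0=n/a$. Let $\Gamma$ be the variable $\Lambda_{t_0}$ of the strategy $(\pi^*,\mathsf c[g])$. Outside a negligible event, $\epsilon\sup_{t\le t_0}|w'_t|\le1$. By (1.11), Doob's inequality and Lemma 1.3(iii),
$$
\mathbb E^*f(\Gamma)\le K\epsilon^2\,\mathbb E^*[\tau\wedge t_0]+K/n\le Kn^{-1/2}.\tag{2.5}
$$
If $\alpha<1$, then (1.10) gives $R\le K\sqrt{a/n}$ and the proof is complete. From now on $\alpha>1$.

**Locating the late consumption -** Put $t_1=n^2a^3$ and $N_t=\max(1,\sqrt{t/n})$. Outside a negligible event, the following hold.

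1. Either $\tau\le t_1$ or $\tau=\infty$.
2. We have $\epsilon|w'_t|\le1$ for $t\le t_0$, and $\epsilon|w'_t|\le aN_t$ for $t\le t_1$. Moreover, $\epsilon|w'_t-w'_u|\le a$ whenever $t,u\le t_1$ and $|t-u|\le n$.
3. We have $c^*_t\le a$ and $g^*_t<a$ for $t\le\tau\wedge t_1$. Moreover, $g^*_\tau\ge-a$ if $\tau\le t_1$.

Property 1 follows from Lemma 1.3(ii), since $\beta_n^2t_1\ge a$. Property 2 is a Gaussian tail bound. For property 3, use Lemma 1.3(i), the inequality $g^*\le\log c^*+k\Xi$ before $\tau$, and $m^*\le e^{g^*}$.

Define the observable stopping time and set
$$
T_*=t_1\wedge\inf\{t:g_t\ge2aN_t\},\qquad
\mathcal S=\Big\{t\le T_*:\ g_t\ge-2aN_t,\ \ g_t\ge\max_{[(t-n)^+,\,t]}g-3a\Big\}.
$$
Properties 2 and 3 imply that $T_*\ge\tau\wedge t_1$, and that $\tau\in\mathcal S$ when $\tau\le t_1$. We claim that, outside a negligible event,
$$
\int_{\mathcal S}\frac{dt}{N_t}\le\frac{a^{10}}2 .\tag{2.6}
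$$

Fix a dyadic number $\ell\in[1,2t_1]$. At each time of $\mathcal S\cap[0,\ell]$, the path $g$ lies in the band $[-2aN_\ell,2aN_\ell]$ and has not yet gone above it. Start an interval of length $(aN_\ell)^2$ at the first visit to this band, and repeat once the interval has ended. Since $|\beta_n|aN_\ell\le1$, the path goes above the band during each interval with conditional probability at least $\eta$. So, outside a negligible event, the first $\lceil a\rceil$ intervals cover $\mathcal S\cap[0,\ell]$.

Cut these intervals into at most $Ka^6$ blocks, each of length at most $\min(n,(aN_\ell)^2)$. In a block, let $Y\ge0$ be the distance of $g$ below its maximum since the start of the block. Then $Y\le3a$ on $\mathcal S$. Take $\Psi$ with $\Psi(0)=\Psi'(0)=0$ and $\Psi''=\mathbf 1_{[0,3a]}$. Itô's formula over the block gives
$$
\tfrac12|\delta^*|^2\int\mathbf 1_{\{Y_t\le3a\}}dt=\Psi(Y_{\rm end})+\int\Psi'(Y_t)\,dg_t .
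$$
Since $0\le\Psi'\le3a$, the exponential martingale inequality bounds the right side by $Ka^{5/2}N_\ell$, outside a negligible event. Hence $\mathcal S\cap[0,\ell]$ has measure at most $a^9N_\ell$. Summing over the $O(\log n)$ values of $\ell$ proves (2.6).

Let $\Omega_0$ be the event on which properties 1–3 and (2.6) hold. It is determined by $(w,w',\Xi)$.

**Consumption strategy -** Use $\mathsf c[g]$ until time $t_0$. Afterwards use the rate determined by
$$
m_t=e^{-C_{t_0}}\,a^{-10}N_t^{-1}\,\mathbf 1_{\mathcal S}(t),
$$
and stop consuming if $\int_{t_0}^tm$ reaches $\frac12e^{-C_{t_0}}$. After $t_0$ this rate lies in $[0,2]$. The last step of the proof will make it strictly positive.

Let $J$ be the variable $\Lambda$ of this consumption combined with the portfolio $\pi^*$. On $\Omega_0$,
$$
J=\Gamma\quad\text{if }\tau\le t_0,\qquad J\ge\frac{\Gamma}{a^{11}N_{\tau\wedge t_1}}\quad\text{if }\tau>t_0 .\tag{2.7}
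$$
Indeed, $m^*_\tau\le ae^{-C^*_{t_0}}$ if $t_0<\tau\le t_1$, and $J\ge\Gamma/2$ if $\tau=\infty$.

**Investment strategy -** We now redefine $F$ and $\psi$ by
$$
F_t=\mathbb E^*\big[1+(a^{11}N_{T_*})^s\,\mathbf 1_{\{T_*>t_0\}}\ \big|\ w_u,\ u\le t\big],\qquad dF=F\psi\,dw .
$$
On $\Omega_0\cap\{\tau>t_0\}$ we have $F_\tau\ge(a^{11}N_{\tau\wedge t_1})^s$. Since $\gamma s=\alpha-1$, (2.7) gives
$$
J^{1-\alpha}\le\Gamma^{1-\alpha}F_\tau^\gamma\qquad\text{on }\Omega_0 .\tag{2.8}
$$

The Brownian first-passage law gives $\mathbb P^*(\max_{[0,t]}g\le2a)\le Ka(t^{-1/2}+|\beta_n|)$. The derivative of the boundary $2aN_t$ has squared $L^2$ norm $O(a^2n^{-1}\log n)$ on $[0,t_1]$. So (1.12), with $q=\log n$, yields $\mathbb P^*(T_*\ge t)\le a^Kt^{-1/2}$ for $t_0\le t\le t_1$. A dyadic summation gives
$$
F_0-1\le a^K\big(n^{-1/2}+n^{s/2-1}\big).\tag{2.9}
$$

Choose $\pi_t=\pi^*+\gamma r\psi_t/(\alpha|\Sigma|)$. Write $W^\parallel=rw+\sqrt{1-r^2}\,w^\perp$, with $w^\perp$ independent of $(w,w',\Xi)$. Integrating out $w^\perp$ and using $\gamma-1=\gamma r^2(1-1/\alpha)$, we get
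$$
\mathbb E^*[L_\tau^{1-\alpha}\mid w,w',\Xi]=(F_\tau/F_0)^{1-\gamma}.
$$
This strategy has $\Lambda^{(1)}=L_\tau J$. On $\Omega_0$ we have $\Gamma^{1-\alpha}\le K$. Also $F\ge1$ and $\mathbb E^*F_\tau=F_0$. Thus (2.5) and (2.8) give
$$
\mathbb E^*\big[(\Lambda^{(1)})^{1-\alpha};\Omega_0\big]\le F_0^{\gamma-1}\,\mathbb E^*\big[F_\tau\Gamma^{1-\alpha};\Omega_0\big]\le F_0^{\gamma-1}\big(1+Kn^{-1/2}+K(F_0-1)\big).
$$
By (2.9), the right side is at most $1+a^Kn^\vartheta$.

**Exceptional event and admissibility -** Invest a fraction $1-1/n$ of the initial wealth in the strategy above. Put the rest in a second account, with portfolio $\pi^*$ and $m_t=\frac12(1+t)^{-2}$. By Lemma 1.3(ii), this account satisfies
$$
\mathbb E^*\big[(\Lambda^{(2)})^{2(1-\alpha)}\big]\le K+K\int_0^\infty(1+t)^{4(\alpha-1)}\,\mathbb E^*\big[(m^*_t)^{2\alpha-1}\big]dt\le n^K .
$$
The combined strategy has $\Lambda=(1-\frac1n)\Lambda^{(1)}+\frac1n\Lambda^{(2)}$. By Cauchy–Schwarz on the complement of $\Omega_0$,
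$$
\mathbb E^*[\Lambda^{1-\alpha}]\le(1-1/n)^{1-\alpha}(1+a^Kn^\vartheta)+n^K\,\mathbb P^*(\Omega_0^c)^{1/2}.
$$
Hence $R\le a^Kn^\vartheta$.

The combined strategy is decentralized. Its controls are wealth-weighted averages of those of the two accounts, so its consumption is positive and locally integrable in mean. Since $F$ is bounded and $F\ge1$, the variable $\int\psi^2dt$ has all moments under $\mathbb P^*$. By Cauchy–Schwarz, it is integrable under $\mathbb P$ on each finite horizon. The strategy is therefore admissible. ∎

**Remark 2.1.** If all utility volatilities vanish, as in [6], then $\epsilon=0$. The best response is then decentralized and $R^{\rm dec}=0$. If instead Assumption 2.1 holds with $r^2=1$, then $s<1$ and $\vartheta=-1/2$ for every $\alpha$. Divergence requires both volatile preferences and imperfect hedging.

## 3. The decentralized problem with unknown types

We now fix $\zeta_0$ and sample $\zeta_1,\dots,\zeta_n$ independently from $\mathcal L$. Probabilities over this sample are written $\mathbf P$. A decentralized strategy is *blind* if it does not depend on the sample. It may depend on $n$, $\zeta_0$ and $\mathcal L$. The mean-field strategy $(\pi^\infty,c^\infty)$ is blind, and we denote its regret by $R^{\rm MF}$.

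**Assumption 3.1.** Agent $0$ has $\theta\sigma\ne0$ and $\delta^\infty\ne0$. Under $\mathcal L$, the first coordinate of $\Phi(\cdot,y^\infty)$ is not almost surely constant, and the fifth is not almost surely an affine function of the other four.

The last condition holds, for example, if $\overline{b^\phi}$ is non-constant and independent of the other coordinates of the type.

**Theorem 3.1.** *Let Assumptions 1.1 and 3.1 hold. Put $x_n=1/n$ if $\beta_\infty>0$, $x_n=n^{-1/4}$ if $\beta_\infty=0$, and $x_n=1$ if $\beta_\infty<0$.*

*(i) Every sequence of blind strategies satisfies $\lim_{\iota\downarrow0}\limsup_n\mathbf P(R\le\iota x_n)=0$.*

*(ii) If $\beta_\infty>0$ or $\alpha<1$, then $\lim_{A\to\infty}\limsup_n\mathbf P(R^{\rm MF}>Ax_n)=0$.*

*(iii) If $\alpha>1$, then $\liminf_n\mathbf P(R^{\rm MF}=\infty)$ equals $1$ when $\beta_\infty<0$, and is at least $1/2$ when $\beta_\infty=0$.*

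*Proof.* **Sampling errors -** By the central limit theorem, it suffices to consider *typical* samples, meaning those with $|y^n-y^\infty|\le A'/\sqrt n$ for a fixed large $A'$. For these, $\pi^*-\pi^\infty$, $v^*-v^\infty$ and $\beta_n-\beta_\infty$ are $O(n^{-1/2})$. So are the initial value, the volatility and the $\mathbb P^*$-drift $d_n$ of $\Delta=g^\infty-g^*$.

Each of $\sqrt n(\pi^*-\pi^\infty)$, $\sqrt n\,d_n$ and $\sqrt n(\beta_n-\beta_\infty)$ has a centered Gaussian limit. These limits are non-degenerate by Assumption 3.1. Indeed, $\pi^*$ is a non-constant affine function of $y^n_1$. Up to $O(1/n)$, both $d_n$ and $\beta_n$ are smooth functions of $y^n$ whose derivative in $y_5$ is $\pm\rho\ne0$.

**Regret of the mean-field strategy -** If $\beta_\infty>0$, then (ii) follows from Proposition 2.1. If $\alpha<1$, then $R\le1/(1-\alpha)$, which settles the case $\beta_\infty<0$.

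Let $\beta_\infty=0$, $\alpha<1$ and $\ell=\sqrt n$. By (1.11), $|\log\Lambda_\ell|\le Kn^{-1/2}(\tau\wedge\ell)+Y$, where $Y$ has Gaussian tails of scale $n^{-1/4}$. Lemma 1.3(iii) gives
$$
R_\ell\le Kn^{-1}\,\mathbb E^*[(\tau\wedge\ell)^2]+Kn^{-1/2}\le Kn^{-1/4}.
$$
Now (1.10) completes the proof of (ii).

If $\beta_n<0$ and $\pi^*\ne\pi^\infty$, then $C^*_\infty<\infty$ and $L_t\to0$, $\mathbb P^*$-almost surely. Hence $\Lambda=0$ on $\{\tau=\infty\}$, an event of positive probability. For $\alpha>1$ this means $R^{\rm MF}=\infty$, and (iii) follows.

**Lower bound when $\beta_\infty\ne0$ -** Call a typical sample *good* if $R\le\iota x_n$. Fix $\omega\in(0,1)$ and put $T=nx_n$. The variable $C^*_T$ is tight under $\mathbb P^*$, uniformly over typical samples. For a good sample, Lemma 1.2 gives
$$
\mathbb E^*\Big[e^{-C^*_T};\ \int_0^T(\pi_t-\pi^*)^2dt\ge\omega^2T/n\Big]\le K\iota/\omega^2 .
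$$
So the event $\{\int_0^T(\pi_t-\pi^*)^2dt<\omega^2T/n\}$ has $\mathbb P^*$-probability close to one when $\iota$ is small.

Since $T\le n$, the laws of $\overline W$ on $[0,T]$ for two typical samples have mutual densities bounded in $L^2$. For small $\iota$, the events associated with two good samples therefore intersect. The corresponding values of $\pi^*$ then differ by at most $2\omega/\sqrt n$. By the central limit theorem, good samples have probability at most $K\omega+o(1)$. Since $\omega$ is arbitrary, (i) follows.

**Lower bound when $\beta_\infty=0$ -** Fix $\omega\in(0,1)$ again, put $\ell=\sqrt n/\omega$, and define
$$
E=\big\{2\ell\le\tau\le4\ell,\ |\overline W_\tau-v^\infty\tau|\le n^{1/3}\big\},\qquad
E(d)=E\cap\big\{|g^\infty_\tau/\tau-d|\le K_0/\ell\big\}.
$$
Outside a negligible event, $|\Delta_t-d_nt|\le1$ and $|\overline W_t-v^\infty t|\le n^{1/3}$ for all $t\le4\ell$. Lemma 1.3(iii) and (v) give
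$$
\mathbb P^*(E(d_n))\ge2\eta_1\ell^{-1/2},\qquad\mathbb P^*(E)\le K_1\ell^{-1/2},
$$
where $\eta_1$ and $K_1$ do not depend on $\omega$ or $A'$. If $\iota$ is small and the sample is good, Lemma 1.2 yields
$$
\mathbb E^*[\Lambda;E(d_n)]\ge\eta_1\ell^{-1/2},\qquad\mathbb E^*[\Lambda;E]\le2K_1\ell^{-1/2}.\tag{3.1}
$$

We compare these quantities across samples. Put $z=v^*-\pi^*\Sigma$, so that $\Sigma\cdot z=-\mu$. For $H\ge0$, formula (1.8) can be rewritten as
$$
\mathbb E^*\big[\Lambda\,H(\tau,\overline W_\tau);\,\tau<\infty\big]=\frac1{x_0}\int_0^\infty\mathbb E\big[H(t,\overline W_t)\,c_tX_t\,\mathcal E(z\cdot\overline W)_t\big]dt .
$$
For a blind strategy, only $z$ depends on the sample on the right side. For two typical samples, $z-z'$ is orthogonal to $\Sigma$ and is $O(n^{-1/2})$. The logarithm of the ratio of the two stochastic exponentials is thus
$$
(z-z')\cdot\big(\overline W_t-\tfrac12(v^*+v^{*\prime})t\big),
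$$
which is $O(n^{-1/6})$ on the set defining $E$. So the two measures differ by a factor at most $2$ on $E$.

The events $E(d)$ are disjoint for values of $d$ more than $2K_0/\ell$ apart. By (3.1), at most $4K_1/\eta_1$ good samples can have values of $d_n$ separated in this way. The values of $\sqrt n\,d_n$ over good samples are therefore covered by at most $4K_1/\eta_1$ intervals of length $4K_0\omega$. Good samples again have probability at most $K\omega+o(1)$, which proves (i). ∎

## 4. Discussion of the critical regime

### 4.1 Identical agents

Give all agents the type
$$
\theta=\mu=\nu=\sigma=z_0=\phi_0=x_0=1,\qquad\delta^Z=(1,2),\qquad\delta^\phi=(1+\alpha,1),
$$
and let $\mathcal L$ be the corresponding point mass. Then $y^n=y^\infty$, and (1.3) gives
$$
\pi=\frac4{1+\alpha},\qquad\delta=(1,-1),\qquad\delta\cdot v=\frac{3-5\alpha}{1+\alpha}.
$$
The equilibrium drift $b$ equals $\overline{b^\phi}$ plus a constant. Hence exactly one value of $\overline{b^\phi}$ gives $\beta_\infty=0$.

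**Corollary 4.1.** *For this value of $\overline{b^\phi}$, and for any $\lambda>1$ and $\alpha\ne1$,*
$$
R^{\rm dec}=n^{\frac12\max(-1,\ \alpha-3)+o(1)} .
$$
*For every other value of $\overline{b^\phi}$, the mean-field strategy has regret $O(1/n)$.*

*Proof.* In the critical case, (1.5) gives $\beta_n=\alpha\rho^2(\pi^2/2+\pi)/n$ and $\epsilon^2=\rho^2/n$. Thus Assumption 2.1 holds. Since $\delta\cdot\Sigma=0$, we have $r=0$, $\gamma=1$ and $s=\alpha-1$, and Theorem 2.2 applies. In the other cases $\beta_\infty\ne0$ and $\pi^\infty=\pi^*$, so Proposition 2.1 applies. ∎

At each fixed horizon, (1.11) shows that the mean-field strategy has regret $O(1/n)$ in this example. For $\alpha>3$ we also have $b=(5\alpha-3)/(1+\alpha)>0$. Under the physical measure, consumption is then a logistic diffusion with a Gamma limit law, as in [3, Proposition 4.1]. Neither fact reveals the divergence. The approximation is governed by $b+\delta\cdot v$, whereas the long-run behavior of consumption is governed by $b$.

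### 4.2 Continuous type distributions

With identical agents, criticality requires tuning one parameter. With a continuous type distribution, sampling produces critical agents.

**Corollary 4.2.** *Let Assumption 1.1 hold, and sample $n+1$ types independently from $\mathcal L$. Let $\zeta^\circ$ be a type with $\theta>0$, $\delta(\zeta^\circ,y^\infty)\ne0$ and $\beta(\zeta^\circ,y^\infty)=0$. Suppose that $\mathcal L$ has a density bounded below near $\zeta^\circ$. Let $\vartheta^\circ$ be the exponent (2.1) at $(\zeta^\circ,y^\infty)$. Then for every $\omega>0$, with probability tending to one, some agent has $R^{\rm dec}\ge n^{\vartheta^\circ-\omega}$ against the mean-field strategies of the others.*

*Proof.* Let $\mathcal O$ be a small ball around $\zeta^\circ$. We have $\partial\beta/\partial\overline{b^\phi}=1/\alpha$. So for every $y$ close enough to $y^\infty$, the set
$$
\big\{\zeta\in\mathcal O:\ a/(3n)\le\beta(\zeta,y)\le2a/(3n)\big\}
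$$
has mass at least $\eta a/n$. It contains a sampled type, except with probability at most $e^{-\eta a}$. A union bound makes this true simultaneously for the $O(n^5)$ points of a $1/n$-net of such $y$.

The vectors $y^n$ seen by the different agents lie within $K/n$ of one another, and they converge to $y^\infty$. Hence, with probability tending to one, some agent with type in $\mathcal O$ has $a/(4n)\le\beta_n\le a/n$. Since $\delta^W\ne0$ for Lebesgue-almost every type, the law of large numbers bounds her $n\epsilon^2$ away from zero. Theorem 2.2 applies to this agent, and the exponent (2.1) is continuous. ∎

Such laws exist with $\vartheta^\circ>0$. Start from the critical type of Section 4.1 with $\alpha>3$, and let $\overline{b^\phi}$ be uniform on an interval centered at its critical value. This leaves $y^\infty$ unchanged, and $\beta$ changes sign along the interval. Then spread the other coordinates uniformly over sufficiently short intervals.

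## Conclusion

Under Assumption 1.1, the mean-field equilibrium of [3] need not be an approximate Nash equilibrium uniformly in the horizon. When types are known, a decentralized agent achieves regret $O(1/n)$ away from $\beta_n=0$. In the critical window of Assumption 2.1, her least regret has the exact exponent (2.1), and it diverges when $s>2$. When types are unknown and Assumption 3.1 holds, the mean-field strategy has the optimal order whenever its regret tends to zero.

The results have three limits. The powers of $\log n$ in Theorem 2.2 are not optimized. For $\alpha>1$ and $\beta_\infty\le0$, Theorem 3.1 does not determine the best order among blind strategies. Finally, the competitors are held at their mean-field strategies, so we do not exclude approximate equilibria in which the whole population behaves differently.
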